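\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}

\def\O{\mathrm{O}}
\def\Z{\mathbb Z}
\def\F{\mathbb F}
\def\bx{\mathbf x}
\def\by{\mathbf y}

\title{What survives a deletion channel that keeps polylogarithmically many digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a binary string of length $n$ is sent again and again through a channel that keeps $m$ randomly chosen digits. If $m$ is polylogarithmic in $n$, the string cannot always be recovered. What can be? Multiply two fixed invertible matrices in the order given by the string. We show that this product can be recovered for every string if and only if the matrices generate a solvable group with a nilpotent subgroup of finite index. We also show that, for fixed $0<\varepsilon<1/5$, the threshold for recovering every string up to a rearrangement of $\varepsilon n$ blocks is $m=(\log n)^{1+o(1)}$.
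\end{abstract}

\section{Introduction}
An {\em $(m,n)$-deletion channel} takes a string $\bx\in\{0,1\}^n$ and returns the subsequence in $m$ uniformly random positions. Let $P(m,\bx)$ be the distribution of the output. Graham \cite{Graham} asked for the largest length $N_m$ at which $P(m,\bx)$ always determines $\bx$. He conjectured that $N_m$ grows exponentially, so that $m=\O(\log n)$ would be enough.

Knowing $P(m,\bx)$ is the same as knowing the {\em $m$-deck} of $\bx$, the multiset of its subsequences of length $m$; see \cite{Angal} for a recent account. Krasikov and Roditty \cite{KR} showed that $m=\O(\sqrt n)$ is enough. Dud\'ik and Schulman \cite{DS} showed that $m\ge\exp(c\sqrt{\log n})$ is needed, so the conjecture is false. We do not improve the bounds on $N_m$. Our subject is the part of the conjecture that is true. What does a channel with polylogarithmic $m$ reveal about {\em every} message? We give two answers.

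The first concerns exact information. Fix invertible matrices $g_0,g_1$ over a field, generating a group $G$, and regard $g_{x_1}\cdots g_{x_n}$ as a checksum of the message. Polynomial hashes and the final states of permutation automata can be read from such products. We prove that polylogarithmic $m$ determines the checksum if and only if $G$ is solvable and has a nilpotent subgroup of finite index. In every other case $m\ge\exp(c\sqrt{\log n})$ is needed (Theorem \ref{main}). For some groups we find the power of the logarithm: it is $1$ for the symmetric group $S_3$ and $2$ for $S_4$.

For bounded $m$ this question is classical. Subsequence counts determine products in nilpotent groups \cite{Reutenauer,Therien}, and their residues modulo $p$ determine products in $p$-groups \cite{Eilenberg}. Pin and Silva \cite{PS} showed that functions computed by $p$-groups are $p$-adic limits of combinations of subsequence counts. We use a quantitative form of their theorem, and the fact that a small integer divisible by a high power of $p$ is zero. The same fact is used to find cyclotomic factors of polynomials with small coefficients \cite{Boyd}. Our collisions combine the substitution method of \cite{DS} with the nested commutators of \cite{Barrington,IKKW}.

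The second answer concerns approximate information. We prove that two strings with the same $m$-deck can be cut into the same $\O(n\log^2n/m)$ blocks. For fixed $0<\varepsilon<1/5$, the least $m$ that guarantees $\varepsilon n$ blocks is $(\log n)^{1+o(1)}$ (Theorems \ref{blocks} and \ref{runs}). Thus a few widely scattered digits determine the frequencies of short {\em contiguous} substrings to any fixed accuracy. Such frequencies have been studied for the channel that keeps each digit independently with probability $\rho$ \cite{CDLSS,MS}. The sample bounds for exact substring counts \cite{CDLSS}, and for the whole string \cite{BVW}, are exponential in a power of $1/\rho$. For $\rho=n^{-a}$ with fixed $0<a\le1$, we show that estimating the number of substrings $01$ to within $n/20$ takes $\exp((\log n)^{2+o(1)})$ samples.

\section{Decks}
Let $\binom{\bx}{u}$ be the number of occurrences of $u$ as a subsequence of $\bx$, and let $\bx_{<i}=x_1\dots x_{i-1}$. Throughout, $n\ge2$ and $\ell:=\lceil\log_2 2n\rceil$.

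\begin{definition}
For strings over a finite alphabet, write $\bx\sim_m\by$ if $\binom{\bx}{u}=\binom{\by}{u}$ whenever $|u|\le m$.
\end{definition}
\noindent For binary strings of length $n\ge m$, this says exactly that $P(m,\bx)=P(m,\by)$.

Given an element $g_a$ of a ring for each letter $a$, put $g(\bx)=g_{x_1}\cdots g_{x_n}$. Writing each factor as $1+(g_a-1)$ gives
\begin{equation}\label{expand}
g(\bx)=\sum_u\binom{\bx}{u}(g_{u_1}-1)\cdots(g_{u_{|u|}}-1).
\end{equation}
Take noncommuting variables $X_a$, and let $I^d$ be the ideal of power series with no terms of degree less than $d$. The {\em Magnus series} of $\bx$ is $\mu(\bx)=\prod_i(1+X_{x_i})$. By \eqref{expand}, $\bx\sim_m\by$ if and only if $\mu(\bx)-\mu(\by)\in I^{m+1}$. Hence $\sim_m$ is preserved by concatenation, and by substituting strings for letters.

We need three standard facts; see \cite{Reutenauer} for the first two.
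\begin{itemize}
\item[(F1)] If $\bx\sim_m\by$, then $g(\bx)=g(\by)$ for any elements $g_a$ of a nilpotent group of class at most $m$.
\item[(F2)] Define $[a]=X_a$ and $[wa]=[w]X_a-X_a[w]$. If $\mu(\bx)-\mu(\by)\in I^J$, its part $\xi$ of degree $J$ is a Lie polynomial. Consequently $J\xi=\sum_{|w|=J}\xi_w[w]$, where $\xi_w\in\Z$ is the coefficient of $X_{w_1}\cdots X_{w_J}$.
\item[(F3)] If $Q$ is a finite $p$-group, there is a least number $L(Q)\le|Q|$ such that every product of $L(Q)$ elements $\gamma-1$, $\gamma\in Q$, is zero in $\F_p[Q]$.
\end{itemize}

\section{Checksums}
\begin{definition}
Let $G$ be a group with a fixed pair of generators $g_0,g_1$. Let $M_G(n)$ denote the least $m$ such that, for $\bx,\by\in\{0,1\}^n$, $\bx\sim_m\by$ implies $g(\bx)=g(\by)$.
\end{definition}
\noindent Appending a common digit shows that $M_G(n)$ is nondecreasing. In this section constants may depend on $G$ and its generators.

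Our first step shows that the receiver can attach to each digit the state of a $p$-group automaton, at the price of a factor $\log n$ in the size of the deck.

\begin{lemma}\label{label}
Assign to each letter $a$ of a finite alphabet an element $h_a$ of a finite $p$-group $Q$. Let $\tilde\bx$ be the string whose $i$th letter is $(h(\bx_{<i}),x_i)$. If $\bx$ and $\by$ have length $n$, and $\bx\sim_m\by$ with $m\ge L(Q)\,d\,\ell$, then $\tilde\bx\sim_d\tilde\by$.
\end{lemma}
\begin{proof}
Let $L=L(Q)$. Apply \eqref{expand} in $\Z[Q]$ and take the coefficient of $\gamma\in Q$. For every string $w$,
\[
\mathbf 1\{h(w)=\gamma\}=\sum_u c_{\gamma,u}\binom wu ,
\]
where the integer $c_{\gamma,u}$ is divisible by $p^{\lfloor|u|/L\rfloor}$. For $j\le d$, the number of occurrences of $(\gamma_1,a_1)\dots(\gamma_j,a_j)$ in $\tilde\bx$ is therefore
\[
\sum_{u^{(1)},\dots,u^{(j)}}\ \prod_{r=1}^j c_{\gamma_r,u^{(r)}}
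\sum_{i_1<\dots<i_j}\ \prod_{r=1}^j\binom{\bx_{<i_r}}{u^{(r)}}\mathbf 1\{x_{i_r}=a_r\}.
\]
Put $s=\sum_r(|u^{(r)}|+1)$. The inner sum counts configurations that occupy at most $s$ positions of $\bx$. The number of configurations occupying a given set of positions depends only on the subsequence found there. So the inner sum is a fixed linear combination of the $\binom{\bx}{v}$ with $|v|\le s$. If $s\le m$, it is the same for $\bx$ and $\by$.

If $s>m$, the coefficient in front is divisible by $p$ to the power
\[
\sum_r\lfloor|u^{(r)}|/L\rfloor\ \ge\ s/L-j\ >\ d(\ell-1)\ \ge\ d\log_2n.
\]
The counts for $\tilde\bx$ and $\tilde\by$ are thus congruent modulo a number greater than $n^d$. Both lie between $0$ and $n^d$, so they are equal.
\end{proof}

The conclusion is an equality of integers, so the lemma can be applied again with a different prime.

\begin{theorem}\label{upper}
Suppose $G=G_0\rhd G_1\rhd\dots\rhd G_\lambda$, where $G_\lambda$ is nilpotent and each $G_{i}/G_{i+1}$ is finite of prime power order. Then $M_G(n)=\O((\log n)^\lambda)$.
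\end{theorem}
\begin{proof}
Let $G_\lambda$ have class at most $c$, where $c\ge1$. We show by induction on $\lambda$ that $m=c\,[G:G_\lambda]\,\ell^\lambda$ is enough, for every finite alphabet and any elements $g_a\in G$. The case $\lambda=0$ is (F1).

Let $\lambda\ge1$ and $\bx\sim_m\by$. Let $h_a$ be the image of $g_a$ in $Q=G/G_1$. Choose coset representatives $\tau(\gamma)\in G$ for $\gamma\in Q$, with $\tau(1)=1$, and set
\[
g'_{(\gamma,a)}=\tau(\gamma)\,g_a\,\tau(\gamma h_a)^{-1}\in G_1.
\]
The product $g'(\tilde\bx)$ telescopes, giving $g(\bx)=g'(\tilde\bx)\,\tau(h(\bx))$. By \eqref{expand} and (F3), $h(\bx)=h(\by)$. By Lemma \ref{label}, $\tilde\bx\sim_d\tilde\by$ with $d=c\,[G_1:G_\lambda]\,\ell^{\lambda-1}$. By induction, $g'(\tilde\bx)=g'(\tilde\by)$.
\end{proof}

For lower bounds we need collisions that $G$ can tell apart. Let $G$ be finite. Every element of $G$ is then $g(u)$ for a string $u$ of length less than $|G|$.

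\begin{definition}
An element $\alpha\in G$ is $(d,b)$-hidden if there are binary strings $u,v$ of length at most $b$ with $g(u)=\alpha$, $g(v)=1$ and $\mu(u)-\mu(v)\in I^d$.
\end{definition}
\noindent Every element is $(1,|G|)$-hidden. By concatenation, a product of $r$ elements that are $(d,b)$-hidden is $(d,rb)$-hidden. If some $\alpha\ne1$ is $(d,n)$-hidden with $d\ge2$, then $u$ and $v$ have equal length, and $M_G(n)\ge d$.

\begin{lemma}\label{commutator}
Let $\alpha$ be $(d,b)$-hidden and $\beta$ be $(d',b)$-hidden, with $1\le d'\le d$ and $b\ge1$. Then $\alpha\beta\alpha^{-1}\beta^{-1}$ is $(d+d',Cd^3b)$-hidden.
\end{lemma}
\begin{proof}
As $S$ ranges over the subsets of $\{0,\dots,k-1\}$, the vector $(\sum_{t\in S}\binom ti)_{0\le i<d}$ takes at most $(k^d+1)^d$ values. This is less than $2^k$ for a suitable $k=\O(d^3)$, so two subsets give the same vector. Remove their common elements, translate the least remaining element to $0$, and double. We obtain disjoint sets $A,B$ of even numbers in $\{0,\dots,T\}$, with $0\in A$ and $T=\O(d^3)$, such that
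\[
f(z)=\sum_{t\in A}z^t-\sum_{t\in B}z^t
\]
is divisible by $(z-1)^d$. In particular $A$ and $B$ have the same size $s$.

Let $u,v$ hide $\alpha$, and let $u',v'$ hide $\beta$. Form $\bx$ by filling slots $0,\dots,T$ with strings. Put $uv'$ in the slots of $A$, put $vu'$ in slot $1$, and put $vv'$ in the rest. Form $\by$ in the same way, with $B$ in place of $A$. Then
\[
g(\bx)=\alpha\beta\alpha^{s-1},\qquad g(\by)=\beta\alpha^s .
\]

Let $Z=\mu(vv')$. Then $\mu(uv')=Z+\Delta$ with $\Delta\in I^d$, and $\mu(vu')-Z\in I^{d'}$. Expand $\mu(\bx)-\mu(\by)$ by the number of factors $\Delta$. The terms with no such factor cancel, and those with two or more lie in $I^{2d}$. In the remaining terms, replacing $\mu(vu')$ by $Z$ makes an error in $I^{d+d'}$. So modulo $I^{d+d'}$,
\[
\mu(\bx)-\mu(\by)\equiv\sum_{t\in A}Z^t\Delta Z^{T-t}-\sum_{t\in B}Z^t\Delta Z^{T-t}=\big(f(\phi)\Delta\big)Z^T,
\]
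where $\phi$ is the operator $Y\mapsto ZYZ^{-1}$. Since $\phi-1$ maps $I^i$ into $I^{i+1}$, the right side lies in $I^{2d}$. Finally, append to both strings a string of length less than $|G|$ with product $g(\by)^{-1}$.
\end{proof}

Let $F_0=G$, and let $F_{i+1}$ be the last term of the lower central series of $F_i$. Thus $F_{i+1}=[F_{i+1},F_i]$. The {\em Fitting height} of a finite solvable group is the least $h$ with $F_h=1$.

\begin{theorem}\label{lower}
Let $G$ be finite. There is $c>0$ such that the following hold for large $n$.
\begin{itemize}
\item[(i)] If $G$ is not solvable, then $M_G(n)\ge\exp(c\sqrt{\log n})$.
\item[(ii)] If $G$ is solvable of Fitting height $h\ge2$, then $M_G(n)\ge c\,(\log n/\log\log n)^{h-1}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The group has a subgroup $K\ne1$ with $K=[K,K]$. Each element of $K$ is a product of at most $|G|$ commutators of elements of $K$. If all elements of $K$ are $(d,b)$-hidden, Lemma \ref{commutator} shows that they are all $(2d,C|G|d^3b)$-hidden. After $j$ rounds they are $(2^j,\exp(\O(j^2)))$-hidden. Take $j$ to be a small multiple of $\sqrt{\log n}$.

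(ii) Let $s\ge2$. Suppose all elements of $F_i$ are hidden with first parameter $d$. So then are those of $F_{i+1}$. Each element of $F_{i+1}$ is a product of at most $|G|$ commutators $\alpha\beta\alpha^{-1}\beta^{-1}$ with $\alpha\in F_{i+1}$ and $\beta\in F_i$. Repeated use of Lemma \ref{commutator} hides all of $F_{i+1}$ with first parameter $2d,3d,\dots,sd$.

Starting from $F_0$ and $d=1$, we hide $F_{h-1}\ne1$ with first parameter $s^{h-1}$. This takes fewer than $hs$ rounds, each multiplying the length by $s^{\O(1)}$. The final length is $s^{\O(s)}$. Take $s$ to be a small multiple of $\log n/\log\log n$.
\end{proof}

We can now classify matrix checksums. We use a theorem of Okni\'nski and Salwa \cite{OS}: a finitely generated semigroup of invertible matrices over a field either contains a free semigroup on two generators, or generates a group with a nilpotent subgroup of finite index.

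\begin{theorem}\label{main}
Let $G$ be generated by two invertible matrices over a field. If $G$ is solvable and has a nilpotent subgroup of finite index, then $M_G(n)=(\log n)^{\O(1)}$. Otherwise $M_G(n)\ge\exp(c\sqrt{\log n})$ for some $c>0$ and all large $n$.
\end{theorem}
\begin{proof}
Suppose $G$ has a nilpotent subgroup $N$ of finite index. Intersecting its conjugates, we may assume that $N$ is normal. If $G$ is solvable, a composition series of $G/N$ has factors of prime order, and Theorem \ref{upper} applies. If $G$ is not solvable, neither is $G/N$. As $M_G(n)\ge M_{G/N}(n)$, Theorem \ref{lower}(i) applies.

If there is no such subgroup, then by \cite{OS} there are strings $u,v$ such that $g(u)$ and $g(v)$ freely generate a free semigroup. By \cite{DS}, or by Theorem \ref{lower}(i) for the alternating group $A_5$, there are distinct strings $\bx\sim_m\by$ of length $\exp(\O(\log^2m))$. Substitute $u$ for $0$ and $v$ for $1$. The new strings have the same $m$-deck and different checksums, and they are longer by at most a constant factor.
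\end{proof}

\begin{remark}
Theorems \ref{upper} and \ref{lower} give the same power of $\log n$ whenever $\lambda=h-1$. For any generating pairs,
\[
M_{S_3}(n)=(\log n)^{1+o(1)},\qquad M_{S_4}(n)=(\log n)^{2+o(1)},
\]
while $M_{S_5}(n)$ exceeds every power of $\log n$. The matrices $g_a=\left(\begin{smallmatrix}z&a\\0&1\end{smallmatrix}\right)$, for a fixed complex $z\ne0$, compute the hash $\sum_ix_iz^{i-1}$. Polylogarithmic $m$ determines it for every string if and only if $z$ is a root of unity.
\end{remark}

\section{Blocks}
\begin{definition}
For binary strings with the same numbers of zeros and ones, let $D(\bx,\by)$ denote the least number of blocks into which $\bx$ can be cut so that the blocks can be rearranged to form $\by$.
\end{definition}
\noindent A contiguous substring of length $j$ occurs in $\bx$ and in $\by$ equally often, up to an error of $(j-1)D(\bx,\by)$.

We will bound $D(\bx,\by)$ with a group that grows with $n$. Given elements $g_0,g_1$ of a finite group, a string defines a walk from the identity, in which the digit $a$ moves from $\gamma$ to $\gamma g_a$. Let
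\[
E_\bx(\gamma,a)=\#\{i: g(\bx_{<i})=\gamma,\ x_i=a\},\qquad
k(\bx)=\sum_\gamma\min_a E_\bx(\gamma,a).
\]
At each vertex call the more frequently used digit {\em heavy}, choosing $0$ in a tie, and call the other {\em light}. The walk makes $k(\bx)$ light steps.

\begin{lemma}\label{cut}
If $E_\bx=E_\by$, then $D(\bx,\by)\le4k(\bx)+3$.
\end{lemma}
\begin{proof}
The two walks have the same $k=k(\bx)$ light steps. Make each of these a block. What remains on each side is a list of $k+1$ heavy walks, some possibly empty. The lists have the same multiset of starting vertices and the same total edge counts. We show by induction that any two such lists of $j$ heavy walks can be cut into the same collection of at most $3j$ blocks. Note that the lists also have the same multiset of final vertices, since it is determined by the starting vertices and the edge counts.

Take walks $U$ and $V$, one from each list, with the same start. Each vertex has only one heavy edge, so by symmetry we may assume $V=UW$. Make $U$ a block, and remove $U$ and $V$ from their lists. If $W$ is empty, apply induction. Otherwise we attach $W$ to a remaining walk in the list of $V$.

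If $W$ is not closed, $V$ does not end where $U$ does. So another walk in its list ends there, and we append $W$ to that walk.

If $W$ is closed, it runs around a cycle of heavy edges. A remaining walk in the list of $U$ uses an edge of this cycle. It cannot leave the cycle, so it ends at a vertex $\gamma$ of $W$. As $U$ and $V$ end at the same vertex, a remaining walk in the list of $V$ also ends at $\gamma$. Cut $W$ at $\gamma$, exchange the two parts, and append the result to that walk.

In both cases induction applies to the new lists of $j-1$ walks. At most two further cuts undo the attachment. With the block $U$, the total is at most $3j$.
\end{proof}

There are few light steps if few short strings share a product. The argument resembles the proof of the Moore bound for irregular graphs \cite{AHL}.

\begin{lemma}\label{entropy}
Suppose $\gamma^r=1$ for every element of the group, and at most $B$ strings of length $T$ have any given product. Then every string $\bx$ of length $n$ satisfies
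\[
k(\bx)\le\frac nT\log_2(Brn).
\]
\end{lemma}
\begin{proof}
The walk of $\bx^r$ is closed. Its edge counts $E$ are a sum of $r$ translates of $E_\bx$, so $k(\bx^r)\ge rk(\bx)$. Consider the Markov chain that leaves $\gamma$ by the digit $a$ with probability proportional to $E(\gamma,a)$. Start it at the vertex occupied at a uniformly random time of the closed walk. The chain is then stationary.

A binary variable with probabilities $\theta,1-\theta$ has entropy at least $\min(\theta,1-\theta)$ bits. So, given the start, the first $T$ digits have entropy at least $Tk(\bx^r)/(rn)\ge Tk(\bx)/n$. On the other hand, there are at most $rn$ possible final vertices, and at most $B$ strings lead to each.
\end{proof}

Let $H$ be a finite $2$-group with chosen elements $h_0,h_1$, and let $q\ge2$ be a power of $2$. We enlarge $H$ by placing a counter modulo $q$ on each edge. Formally,
\[
H^{(q)}=(\Z/q)^{H\times\{0,1\}}\rtimes H,\qquad g_a=(\delta_{(1,a)},h_a),
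\]
where $H$ acts by left translation and $\delta$ denotes a unit vector. The product $g(w)$ consists of the edge counts of $w$ in $H$, reduced modulo $q$, together with $h(w)$. This group is too large for Lemma \ref{label} to be efficient, so we treat it one character at a time.

\begin{lemma}\label{counts}
If $\bx,\by\in\{0,1\}^n$ and $\bx\sim_m\by$ with $m\ge qL(H)\ell$, then $E_\bx=E_\by$ in $H^{(q)}$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a primitive $q$th root of unity, and $\chi$ a character of $(\Z/q)^{H\times\{0,1\}}$. Let $\sigma_a$ be the matrix indexed by $H$ with entries $\chi(\delta_{(\gamma,a)})$ in positions $(\gamma,\gamma h_a)$, and zeros elsewhere. If $g(w)=(v,\gamma)$, row $1$ of $\sigma(w)$ has a single nonzero entry, $\chi(v)$ in column $\gamma$. By \eqref{expand},
\[
S_a(\bx):=\sum_{i:x_i=a}\sigma(\bx_{<i})=\sum_u\binom{\bx}{ua}(\sigma_{u_1}-1)\cdots(\sigma_{u_{|u|}}-1).
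\]
The terms with $|u|<m$ agree for $\bx$ and $\by$.

Modulo $1-\zeta$, the $\sigma_a$ come from the regular representation of $H$ over $\F_2$. So each product of $L(H)$ factors $\sigma_a-1$ is divisible by $1-\zeta$. Also $2$ divides $(1-\zeta)^{q/2}$ in $\Z[\zeta]$. Hence $S_a(\bx)-S_a(\by)$ is divisible by $2^{2\ell}>2n$. In the basis $1,\zeta,\dots,\zeta^{q/2-1}$, its entries have coordinates of absolute value at most $2n$. It is therefore zero. Row $1$ now shows that $E_\bx((\cdot,\gamma),a)$ and $E_\by((\cdot,\gamma),a)$ have the same Fourier transform.
\end{proof}

\begin{theorem}\label{blocks}
Let $\bx,\by\in\{0,1\}^n$ and $\bx\sim_m\by$, where $1\le m\le n$.
\begin{itemize}
\item[(i)] $D(\bx,\by)=\O(n\log^2n/m)$.
\item[(ii)] For each $\varepsilon>0$ there is $C_\varepsilon$ such that $D(\bx,\by)\le\varepsilon n$ whenever $n$ is large and $m\ge C_\varepsilon\log n\,(\log\log n)^2$.
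\end{itemize}
\end{theorem}
\begin{proof}
Let $s$ be a power of $2$. Let $H_0=\Z/s$, with both digits acting as the same generator, and let $H_1=H_0^{(2)}$. Distinct strings of length $s$ have distinct products in $H_1$, and every element has order dividing $2s$. By Lemma \ref{entropy}, the number of light steps of a string $w$ in $H_1$ satisfies
\begin{equation}\label{first}
k_1(w)\le\frac{|w|}{s}\log_2(2s|w|).
\end{equation}

(i) If $m<4\ell$, use $D(\bx,\by)\le n$. Otherwise choose $s$ with $m/(4\ell)<s\le m/(2\ell)$. As $L(H_0)\le s$, the result follows from Lemmas \ref{counts} and \ref{cut} and \eqref{first}.

(ii) Let $\eta$ be the binary entropy function. Fix a power of two $q\ge4$ with $2\eta(2/q)<\varepsilon/5$. Let $T=\ell^2$, and let $s$ be the least power of $2$ that is at least $10q\log_2\ell$. For large $n$, \eqref{first} gives $k_1(w)\le T/q$ for every string $w$ of length $T$.

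Let $H_2=H_1^{(q)}$. We count the strings $w$ of length $T$ with a given product in $H_2$. The product specifies the edge counts of $w$ in $H_1$ modulo $q$. At each vertex of $H_1$, guess that $1$ is heavy if its count is nonzero modulo $q$, and otherwise guess $0$. At a visited vertex the guess can be wrong only if both digits are used there, or if $1$ is used at least $q$ times. So it is wrong at no more than $2T/q$ visited vertices.

We can read $w$ from left to right given two sets of times: the light steps, and the first visits to vertices where the guess is wrong. Each set has size at most $2T/q$. We may therefore take $B=2^{2\eta(2/q)T}$ in Lemma \ref{entropy}. The number of light steps of $\bx$ in $H_2$ is then at most
\[
2\eta(2/q)\,n+\frac nT\log_2(2sqn)\le(\varepsilon/5+o(1))\,n .
\]

It remains to bound $L(H_1)$. A product of $s$ elements $\gamma-1$ lies in the kernel of $\F_2[H_1]\to\F_2[H_0]$. This kernel is generated by the elements $v-1$ with $v$ in the normal subgroup $(\Z/2)^{2s}$, so its $(2s+1)$th power is zero. Thus $L(H_1)\le s(2s+1)$. Lemma \ref{counts} applies to $H_2$ once $m\ge qs(2s+1)\ell$, and Lemma \ref{cut} completes the proof.
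\end{proof}

\section{Collisions with different numbers of runs}
We now show that the power of $\log n$ in Theorem \ref{blocks}(ii) is best possible. We start from the strings $0101$ and $0011$, repeat them many times, and correct the deck one degree at a time. The corrections have to be short.

For a series $Y$ with coefficients $Y_u$, let $\|Y\|_R=\sum_u|Y_u|R^{-|u|}$. This norm is submultiplicative, and it decreases as $R$ grows. If $|w|\le R$, then
\[
\|\mu(w)\|_R=(1+1/R)^{|w|}\le3,\qquad \|\mu(w)-1\|_R\le2|w|/R .
\]

\begin{lemma}\label{gadget}
There is a constant $C_0$ with the following property. Let $w$ be a binary string of length $J\ge1$, let $s$ be a positive integer, and let $R\ge C_025^Js$. Then there are strings $u,v$ of length at most $5^Js$ with
\[
\mu(u)-\mu(v)\in s^J[w]+I^{J+1},\qquad\|\mu(u)-\mu(v)\|_R\le(5s/R)^J .
\]
\end{lemma}
\begin{proof}
Let $z$ consist of $s$ copies of the last digit of $w$. If $J=1$, take $z$ and the empty string. Otherwise let $u,v$ be the pair for the first $J-1$ digits of $w$, and take $uzvvu$ and $vzuuv$. These have length at most $5^Js$.

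Identify strings with their Magnus series, and put $\Delta=u-v$. Then
\begin{align*}
uzvvu-vzuuv&=(\Delta zv-vz\Delta)\,vu+vzu\,(v\Delta-\Delta v)\\
&=\Delta(z-1)-(z-1)\Delta+Y .
\end{align*}
For the second line, write each of the strings $t=z,v,vu,vzu$ as $1+(t-1)$. The terms $\Delta(v-1)$ and $(v-1)\Delta$ cancel. So $Y$ is a sum of boundedly many products, each containing $\Delta$ and at least two factors $t-1$. Hence $Y\in I^{J+1}$, and for large $C_0$,
\[
\|Y\|_R\le\O\big((5^Js/R)^2\big)\|\Delta\|_R\le(s/R)\|\Delta\|_R .
\]
The other two terms have leading part $s^J[w]$ and total norm at most $4(s/R)\|\Delta\|_R$.
\end{proof}

\begin{theorem}\label{runs}
There is a constant $C$ such that, whenever $m\ge1$ and $n\ge(Cm)^m$, there are strings $\bx\sim_m\by$ in $\{0,1\}^n$ whose numbers of contiguous substrings $01$ differ by at least $n/5$. In particular $D(\bx,\by)\ge n/5$.
\end{theorem}
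\begin{proof}
Fix a large integer $K$. We construct strings $\bx^{(j)}\sim_j\by^{(j)}$ of length $n_j$ with
\begin{equation}\label{small}
\|\mu(\bx^{(j)})-\mu(\by^{(j)})\|_{n_j}\le K^{1-j^2}.
\end{equation}
For $j=1$ take $0101$ and $0011$; the norm is at most $(5/4)^2\cdot2/16<1$.

Given the $j$th pair, put $J=j+1$, $M=JK^6$ and $R=Mn_j$. Let $\xi$ be the part of degree $J$ of $\mu(\bx^{(j)})-\mu(\by^{(j)})$, and let $\Delta=\mu(\bx^{(j)})^M-\mu(\by^{(j)})^M$. Telescoping and \eqref{small} give
\[
\|\Delta\|_R\le3M\cdot M^{-J}K^{1-j^2}\le3K^{-J^2-J}.
\]
The part of $\Delta$ of degree $J$ is $M\xi$. By (F2), $M\xi=\sum_wc_w[w]$ with integers $c_w=K^6\xi_w$, and
\[
\sum_w|c_w|\le R^J\|\Delta\|_R\le(R/K^J)^J .
\]

Write each $|c_w|$ in base $2^J$. This expresses it as a sum of numbers $s^J$, where each $s\le R/K^J$ is a power of $2$ and is used fewer than $2^J$ times. For each term take the pair from Lemma \ref{gadget}, exchanging its two strings if $c_w>0$. Concatenate all these pairs to form a pair $U,V$. As $J\ge2$, the two strings in each pair have equal length. For large $K$,
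\[
|U|=|V|\le2^J\cdot2^J\cdot5^J\cdot2R/K^J\le100^{-J}R .
\]
Moreover $\mu(U)-\mu(V)\in-M\xi+I^{J+1}$, and by telescoping
\[
\|\mu(U)-\mu(V)\|_R\le3\,(5/R)^J\sum_w|c_w|\le3\cdot5^J\|\Delta\|_R .
\]
Set $\bx^{(J)}=(\bx^{(j)})^MU$ and $\by^{(J)}=(\by^{(j)})^MV$. The terms of degree $J$ cancel, so $\bx^{(J)}\sim_J\by^{(J)}$. Since $n_J\ge R$, the left side of \eqref{small} for the new pair is at most $(3+9\cdot5^J)\|\Delta\|_R\le K^{1-J^2}$. This completes the induction.

We have $n_J\le2JK^6n_j$, so $100\,n_m\le(Cm)^m$ for a constant $C$. The copies of $0101$ or $0011$ make up a proportion at least $\prod_{J\ge2}(1+100^{-J})^{-1}>0.99$ of the $m$th pair. Repeat this pair as often as possible, and pad with zeros to length $n$. The copies now cover at least $0.98n$ digits. So $\bx$ contains $01$ at least $0.49n$ times, and $\by$ contains it at most $0.25n+0.02n$ times.
\end{proof}

The two thresholds carry over to the channel with independent deletions.

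\begin{corollary}
Fix $0<a\le1$, and keep each digit independently with probability $\rho=n^{-a}$. The number of samples needed to estimate the number of contiguous substrings $01$ to within $n/20$, with probability $2/3$ for every string of length $n$, is $\exp((\log n)^{2+o(1)})$.
\end{corollary}
\begin{proof}
Take $m$ from Theorem \ref{blocks}(ii) with $\varepsilon=1/20$. If $\mathbf t$ is a sample and $|u|=m$, then $\rho^{-m}\binom{\mathbf t}{u}$ has mean $\binom{\bx}{u}$ and is at most $n^{2m}$. Averaging $n^{\O(m)}$ samples and rounding gives the whole $m$-deck with high probability. Any string with this deck provides the estimate.

For the lower bound, take a pair from Theorem \ref{runs} of length $n_0=\lfloor n^{a/2}\rfloor$, with $m$ of order $\log n/\log\log n$. The distribution of a sample from $w$ is given by the coefficients of $\prod_i(1+\rho(X_{w_i}-1))$. By \eqref{expand}, the distributions for our pair are at total variation distance at most
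\[
\sum_{j>m}\binom{n_0}{j}(2\rho)^j=n^{-\Omega(m)}.
\]
Repeat the pair $\lfloor n/n_0\rfloor$ times and pad to length $n$. The distance grows by a factor of at most $n$, and the numbers of substrings $01$ differ by more than $n/10$. So $n^{\Omega(m)}$ samples are needed.
\end{proof}

\section{Conclusions}
We have classified the invertible matrix checksums that survive an $(m,n)$-deletion channel with polylogarithmic $m$. We have also found, up to factors of $\log\log n$, the value of $m$ at which every message is determined up to a rearrangement of $\varepsilon n$ blocks, for small fixed $\varepsilon$.

Our bounds for solvable groups do not always meet. For the affine group of $\F_7$, they place the power of $\log n$ between $1$ and $2$. The growth of $N_m$ also remains open. We conjecture that it is faster than any polynomial.

\end{document}
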